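\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{property}{Property}

\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\nfd}{nfd}
\DeclareMathOperator{\gamb}{gamb}
\DeclareMathOperator{\menu}{menu}
\DeclareMathOperator{\ext}{ext}
\newcommand{\normopt}{\operatorname{norm}_{\opt}}
\newcommand{\backopt}{\operatorname{back}_{\opt}}
\newcommand{\compl}[1]{\overline{#1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title[A Direct Proof of the Subtree Perfectness Theorem]{A Direct Proof of
the Subtree Perfectness Theorem for Finite Decision Trees under Arbitrary
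Choice Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Huntley and Troffaes showed that a choice function on gambles over a finite
possibility space gives subtree perfect normal form solutions of all finite
consistent decision trees if and only if it has the conditioning, intersection,
and mixture properties. We give a short proof of this theorem, in its original
generality. We take one optimal strategy, vary it in a single subtree, and apply
each of the three properties once. There is no induction on the tree, and the
properties are never extended to unions or mixtures of many sets. The same
construction gives short proofs of their backward induction theorem, and of
their result that such subtree perfect solutions have an equivalent extensive
form.
\end{abstract}

\maketitle

\section{Introduction}

A subject who is halfway through a sequential decision problem can consult the
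plans that she found optimal at the start, or she can solve what is left of the
problem from scratch. Her method of solution is \emph{subtree perfect} if these
two procedures return the same set of plans, at every point to which an optimal
plan can lead. The name is modelled on Selten's subgame perfectness
\cite{selten}.

For instance, a traveller decides to go to the station, and plans to take a bus
rather than a taxi if her train is cancelled. Subtree perfectness asks that she
would also choose the bus, and only the bus, if her problem began with the news
of the cancellation. Neither the option of staying at home, nor the journey she
would have had by train, may affect that choice.

Huntley and Troffaes \cite[Theorem~22]{ht2011} determined when this happens on
all finite decision trees without impossible branches, for a subject who judges
strategies by applying a choice function to their gambles. They assume a finite
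possibility space, but no probabilities, utilities, or ordering. Three
properties of the choice function, called conditioning, intersection, and
mixture, are together necessary and sufficient. The result goes back to
\cite{ht2009}, where subtree perfectness is called factuality; see also
\cite{thesis}. It is a normal form counterpart of Hammond's characterization of
consequentialist behaviour \cite{hammond}, and is related to the separability
conditions of Machina \cite{machina} and McClennen \cite{mcclennen}.

The work lies in sufficiency. In \cite{ht2011} it is proved by structural
induction, with the support of six lemmas, and the later exposition
\cite{ht2012} refers to that proof. The induction describes the whole solution
of a tree in terms of the solutions at all children of the root. Our point is
that no such description is needed. Fix a node $N$, at any depth, and one
optimal strategy through $N$, and change this strategy only from $N$ onwards.
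The resulting gambles all agree outside the event that leads to $N$, so they
form a set of exactly the kind that occurs in the mixture property. One of them
is optimal, so the intersection property lets us ignore all other gambles of the
tree. The conditioning property then completes the proof.

Replacing the tail of an optimal plan is the familiar argument for Bellman's
principle of optimality \cite{bellman}, and splitting a strategy at a subgame
goes back at least to Kuhn \cite{kuhn}. What we add is that a single such
replacement gives both inclusions of subtree perfectness, for arbitrary choice
functions, straight from the three properties. The theorems below are all due to
Huntley and Troffaes, and for necessity we use their two test trees.

Sections~\ref{sec:trees} and~\ref{sec:solutions} set up trees and their
solutions. Section~\ref{sec:perfect} proves the subtree perfectness theorem,
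without appeal to any outside result. The remainder is not needed for that
proof: Section~\ref{sec:back} applies the method to backward induction, and
Section~\ref{sec:discussion} treats the extensive form and compares our argument
with the original.

\section{Decision Trees}\label{sec:trees}

We work in the setting of \cite{ht2011}, and mostly in its notation.

\subsection{Definition}

Fix a finite non-empty \emph{possibility space} $\Omega$, whose subsets are
\emph{events}, and any set $\mathcal{R}$ of \emph{rewards}. A \emph{decision
tree} $T$ is a finite rooted tree in which each leaf carries a reward, and each
other node is a \emph{decision node} or a \emph{chance node}. The arcs leaving a
chance node are labelled by events that partition $\Omega$. The tree also comes
with an event $\ev(T)$, which records what is known at its root.

For a node $N$ of $T$, let $E_N$ be the intersection of the events on the route
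from the root to $N$, with $E_N=\Omega$ if there are none. The \emph{subtree}
$\st_N(T)$ consists of $N$ and its descendants, and
$\ev(\st_N(T))=E_N\cap\ev(T)$.

\begin{definition}
A decision tree $T$ is \emph{consistent} if $E_N\cap\ev(T)\neq\emptyset$ for all
of its nodes $N$.
\end{definition}

Subtrees inherit consistency.

\subsection{Notation}

We write $T_1\sqcup T_2$ for two trees joined at a decision node, and
$AT_1\odot\compl{A}T_2$ for two trees joined at a chance node by the event $A$
and its complement $\compl{A}$.

A \emph{gamble} is a map $X\colon\Omega\to\mathcal{R}$. Its restriction to $A$
is written $AX$, and $AX\oplus\compl{A}Z$ is the gamble equal to $X$ on $A$ and
to $Z$ on $\compl{A}$. The letters $\cX$, $\cY$, $\cZ$ always stand for
\emph{non-empty finite} sets of gambles. We put
\[
A\cX\oplus\compl{A}\cZ=\{AX\oplus\compl{A}Z\colon X\in\cX,\ Z\in\cZ\},
\]
and write $A\cX\oplus\compl{A}Z$ when $\cZ=\{Z\}$.

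\section{Normal Form Solutions}\label{sec:solutions}

\subsection{Strategies and Their Gambles}

A \emph{strategy}, or \emph{normal form decision}, of $T$ is obtained by keeping
exactly one arc out of each decision node, and discarding whatever is then cut
off from the root. The set of strategies is $\nfd(T)$.

Given a strategy $U$, each state $\omega\in\Omega$ has a \emph{path} in $U$ from
the root to a leaf: follow the only arc at a decision node, and the arc whose
event contains $\omega$ at a chance node. Thus, for any node $N$ of $U$,
\begin{equation}\label{eq:path}
\text{the path of $\omega$ in $U$ visits $N$}\iff\omega\in E_N.
\end{equation}
Let $X_U(\omega)$ be the reward at the end of this path, and let
\[
\gamb(T)=\{X_U\colon U\in\nfd(T)\}.
\]
This is the set of normal form gambles of \cite[Section~3.4]{ht2011}. Different
strategies may have the same gamble.

\begin{definition}\label{def:consistent}
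For a non-empty event $A$, a gamble $X$ is \emph{$A$-consistent} if it takes all
of its values on $A$, that is, $X(\Omega)=X(A)$. A set of gambles is
$A$-consistent if all of its elements are.
\end{definition}

\begin{lemma}\label{lem:state}
Let $T$ be consistent, $B=\ev(T)$, and $U\in\nfd(T)$. Every $\omega\in\Omega$
has the same path in $U$ as some $\omega'\in B$. In particular, $\gamb(T)$ is
$B$-consistent.
\end{lemma}

\begin{proof}
If the path of $\omega$ ends at the leaf $L$, take any $\omega'\in E_L\cap B$
and use Eq.~\eqref{eq:path}.
\end{proof}

Conversely, we regard a gamble $X$ as a tree: a chance node with, for each
$r\in X(\Omega)$, an arc labelled $X^{-1}(r)$ to a leaf with reward $r$. Let
$\menu(\cX)$ be the tree that joins the elements of $\cX$ at a decision node. It
has exactly one strategy for each $X\in\cX$, and the gamble of this strategy is
$X$. If $\cX$ is $A$-consistent, then $\menu(\cX)$, with event $A$, is a
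consistent tree. So the $A$-consistent sets $\cX$ are precisely the sets
$\gamb(T)$ with $T$ consistent and $\ev(T)=A$, which is the other form of
Definition~\ref{def:consistent} given in \cite{ht2011}.

\subsection{Choice Functions and Optimal Strategies}

\begin{definition}
A \emph{choice function} $\opt$ assigns to each $\cX$ and each event
$A\neq\emptyset$ a non-empty subset $\opt(\cX|A)$ of $\cX$. The \emph{normal
form solution} that it induces on a consistent tree $T$ is
\[
\normopt(T)=\{U\in\nfd(T)\colon X_U\in\opt(\gamb(T)|\ev(T))\}.
\]
\end{definition}

We call the elements of $\normopt(T)$ the \emph{optimal} strategies of $T$.
There is always at least one.

\section{Subtree Perfectness}\label{sec:perfect}

\subsection{Definition and Example}

\begin{definition}
The operator $\normopt$ is \emph{subtree perfect} if
\begin{equation}\label{eq:perfect}
\{\st_N(U)\colon U\in\normopt(T),\ N\text{ in }U\}=\normopt(\st_N(T))
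\end{equation}
whenever $T$ is consistent and $N$ lies in some optimal strategy of $T$.
\end{definition}

We compare the two sides by means of one operation. Let $N$ be a node of a
strategy $U$ of $T$, and let $V$ be a strategy of $\st_N(T)$. The \emph{graft}
$U[V]$ is the strategy of $T$ obtained from $U$ by replacing $\st_N(U)$ with
$V$. So,
\begin{equation}\label{eq:graft}
U[\st_N(U)]=U\qquad\text{and}\qquad\st_N(U[V])=V.
\end{equation}

\begin{example}\label{ex:graft}
Take distinct rewards $r_0,\dots,r_5$, and a consistent tree of the form
\[
r_0\sqcup\Bigl(E\bigl(F(r_1\sqcup r_2)\odot\compl{F}r_3\bigr)
\odot\compl{E}(r_4\sqcup r_5)\Bigr).
\]
Let $N$ be the choice between $r_1$ and $r_2$, so that $E_N=E\cap F$. Let $U$
decline $r_0$, and choose $r_1$ and $r_4$. The two grafts at $N$ pay $r_1$ and
$r_2$, respectively, on $E_N$. Elsewhere they agree: both pay $r_3$ on
$E\cap\compl{F}$ and $r_4$ on $\compl{E}$. Once $U$ is fixed, everything outside
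the subtree at $N$ acts as a single chance node with arcs $E_N$ and
$\compl{E_N}$.
\end{example}

\subsection{Necessary and Sufficient Conditions}

Here are Properties~1--3 of \cite{ht2011}. The second is Arrow's condition (C4)
\cite{arrow}.

\begin{property}[Conditioning]\label{p:cond}
Let $A\neq\emptyset$, let $\cX$ be $A$-consistent, and let $X,Y\in\cX$ satisfy
$AX=AY$. Then $X\in\opt(\cX|A)$ implies $Y\in\opt(\cX|A)$.
\end{property}

\begin{property}[Intersection]\label{p:int}
Let $A\neq\emptyset$, let $\cX$ be $A$-consistent, and let $\cY\subseteq\cX$
meet $\opt(\cX|A)$. Then $\opt(\cY|A)=\opt(\cX|A)\cap\cY$.
\end{property}

\begin{property}[Mixture]\label{p:mix}
Let $A\cap B$ and $\compl{A}\cap B$ be non-empty, let $\cX$ be
$A\cap B$-consistent, and let $Z$ be $\compl{A}\cap B$-consistent. Then
\[
\opt(A\cX\oplus\compl{A}Z|B)=A\opt(\cX|A\cap B)\oplus\compl{A}Z.
\]
\end{property}

We first check that the pattern of Example~\ref{ex:graft} is general, and that
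it meets the consistency requirements of Property~\ref{p:mix}.

\begin{lemma}\label{lem:graft}
Let $T$ be consistent, let $N$ be a node of $U\in\nfd(T)$, and put $A=E_N$ and
$B=\ev(T)$. If $A=\Omega$, then $X_{U[V]}=X_V$ for all $V\in\nfd(\st_N(T))$.
Otherwise, $\compl{A}\cap B\neq\emptyset$, and there is an
$\compl{A}\cap B$-consistent gamble $Z$ such that
\[
X_{U[V]}=AX_V\oplus\compl{A}Z\qquad\text{for all }V\in\nfd(\st_N(T)).
\]
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:path}, the path in $U[V]$ of a state in $A$ reaches $N$ and
then follows $V$, whereas that of a state in $\compl{A}$ avoids $N$ and is the
same as in $U$. So $X_{U[V]}$ equals $X_V$ on $A$ and $X_U$ on $\compl{A}$.

Suppose $A\neq\Omega$. Let $Z$ equal $X_U$ on $\compl{A}$, and let it take any
one value from $X_U(\compl{A})$ on $A$. For $\omega\in\compl{A}$, the state
$\omega'\in B$ of Lemma~\ref{lem:state} has the same path in $U$, so it has the
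same reward and also avoids $N$. Hence $\omega'\in\compl{A}\cap B$. This shows
that $\compl{A}\cap B$ is non-empty, and that $Z$ takes all of its values there.
\end{proof}

Necessity is read off from the two trees used in \cite[Lemma~21]{ht2011}.

\begin{lemma}\label{lem:nec}
Subtree perfectness of $\normopt$ implies Properties~\ref{p:cond}, \ref{p:int},
and~\ref{p:mix}.
\end{lemma}

\begin{proof}
For $A$, $\cX$, $\cY$ as in Property~\ref{p:int}, take the consistent tree
$\menu(\cY)\sqcup\menu(\cX)$ with event $A$, and let $N$ be the root of
$\menu(\cY)$. The tree has set of gambles $\cX$, so its optimal strategies
through $N$ correspond to the elements of the non-empty set
$\opt(\cX|A)\cap\cY$. By Eq.~\eqref{eq:perfect}, this set is $\opt(\cY|A)$.

For $A$, $B$, $\cX$, $Z$ as in Property~\ref{p:mix}, take the consistent tree
$A\menu(\cX)\odot\compl{A}Z$ with event $B$, and let $N$ be the root of
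$\menu(\cX)$. There is one strategy for each $X\in\cX$. It contains $N$ and has
gamble $AX\oplus\compl{A}Z$. So Eq.~\eqref{eq:perfect} says that, for all
$X\in\cX$,
\[
AX\oplus\compl{A}Z\in\opt(A\cX\oplus\compl{A}Z|B)\iff X\in\opt(\cX|A\cap B).
\]
This gives Property~\ref{p:mix}. The left-hand side depends on $X$ only through
$AX$, so taking $B=\Omega$ and $Z$ constant gives Property~\ref{p:cond} for
$A\neq\Omega$. For $A=\Omega$, Property~\ref{p:cond} is trivial.
\end{proof}

\begin{theorem}[Subtree perfectness theorem {\cite[Theorem~22]{ht2011}}]
\label{thm:main}
For any choice function $\opt$, the operator $\normopt$ is subtree perfect if
and only if Properties~\ref{p:cond}, \ref{p:int}, and~\ref{p:mix} hold.
\end{theorem}

\begin{proof}
``only if''. This is Lemma~\ref{lem:nec}.

``if''. Let $T$ be consistent, let $U$ be any optimal strategy of $T$, and let
$N$ be a node of $U$. We claim that, for all $V\in\nfd(\st_N(T))$,
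\begin{equation}\label{eq:key}
U[V]\in\normopt(T)\iff V\in\normopt(\st_N(T)).
\end{equation}
By Eq.~\eqref{eq:graft}, this proves Eq.~\eqref{eq:perfect}: taking $V=\st_N(U)$
shows that $\st_N(U)$ is optimal in the subtree, and every optimal $V$ is the
restriction of the optimal strategy $U[V]$.

To prove the claim, put
\begin{equation}\label{eq:names}
\begin{aligned}
A&=E_N, & \cX&=\gamb(\st_N(T)),\\
B&=\ev(T),\qquad & \cY&=\{X_{U[V]}\colon V\in\nfd(\st_N(T))\}.
\end{aligned}
\end{equation}
By Lemma~\ref{lem:state}, $\gamb(T)$ is $B$-consistent and $\cX$ is
$A\cap B$-consistent. The subset $\cY$ of $\gamb(T)$ contains the optimal gamble
$X_U$. So, by Property~\ref{p:int}, $U[V]$ is optimal exactly when
$X_{U[V]}\in\opt(\cY|B)$, and Eq.~\eqref{eq:key} becomes
\[
X_{U[V]}\in\opt(\cY|B)\iff X_V\in\opt(\cX|A\cap B).
\]
Now use Lemma~\ref{lem:graft}. If $A=\Omega$, the two sides are the same
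statement. Otherwise, $X_{U[V]}=AX_V\oplus\compl{A}Z$ and
$\cY=A\cX\oplus\compl{A}Z$. By Property~\ref{p:mix}, the left-hand side then
says that $X_V$ agrees on $A$ with some element of $\opt(\cX|A\cap B)$. By
Property~\ref{p:cond}, applied to the event $A\cap B$, this happens exactly when
$X_V$ itself belongs to $\opt(\cX|A\cap B)$.
\end{proof}

\section{Backward Induction}\label{sec:back}

The backward induction operator of \cite[Definition~24]{ht2011} discards
strategies at every node, working from the leaves to the root. In our notation
it reads as follows.

\begin{definition}
Let $T$ be consistent. If $T$ is a single leaf, then $\backopt(T)=\{T\}$.
Otherwise, call $U\in\nfd(T)$ a \emph{candidate} if
$\st_K(U)\in\backopt(\st_K(T))$ for every child $K$ of the root that lies in
$U$, and let $\cC(T)$ be the set of gambles of the candidates. Then
$\backopt(T)$ is the set of candidates $U$ with $X_U\in\opt(\cC(T)|\ev(T))$.
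\end{definition}

All sets in this recursion are non-empty. The relevant conditions are
Properties~7--10 of \cite{ht2011}.

\begin{property}[Backward conditioning]\label{p:bcond}
Let $A$, $B$, $\cX$ be as in Property~\ref{p:mix}, let $\cZ$ be
$\compl{A}\cap B$-consistent, and let $X,Y\in\cX$ satisfy $AX=AY$. If
$X\in\opt(\cX|A\cap B)$, and
$AX\oplus\compl{A}Z\in\opt(A\cX\oplus\compl{A}\cZ|B)$ for some $Z\in\cZ$, then
$Y\in\opt(\cX|A\cap B)$.
\end{property}

\begin{property}[Insensitivity]\label{p:ins}
If $A\neq\emptyset$, $\cX$ is $A$-consistent, and
$\opt(\cX|A)\subseteq\cY\subseteq\cX$, then $\opt(\cY|A)=\opt(\cX|A)$.
\end{property}

\begin{property}[Preservation of non-optimality]\label{p:alpha}
If $A\neq\emptyset$, $\cX$ is $A$-consistent, and $\cY\subseteq\cX$, then
$\opt(\cX|A)\cap\cY\subseteq\opt(\cY|A)$.
\end{property}

\begin{property}[Backward mixture]\label{p:bmix}
For $A$, $B$, $\cX$, $Z$ as in Property~\ref{p:mix},
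\[
\opt(A\cX\oplus\compl{A}Z|B)\subseteq A\opt(\cX|A\cap B)\oplus\compl{A}Z.
\]
\end{property}

As in \cite{ht2011}, call $\normopt$ \emph{subtree perfect for normal form
decisions} if the inclusion $\subseteq$ in Eq.~\eqref{eq:perfect} always holds.
One half of the argument of Section~\ref{sec:perfect} characterizes this weaker
condition.

\begin{theorem}[{\cite[Theorem~29]{ht2011}}]\label{thm:weak}
The operator $\normopt$ is subtree perfect for normal form decisions if and only
if Properties~\ref{p:bcond}, \ref{p:alpha}, and~\ref{p:bmix} hold.
\end{theorem}

\begin{proof}
``only if''. The tree $\menu(\cY)\sqcup\menu(\cX)$ gives Property~\ref{p:alpha},
as in Lemma~\ref{lem:nec}. The tree $A\menu(\cX)\odot\compl{A}\menu(\cZ)$, with
event $B$, shows that for all $Y\in\cX$ and $Z\in\cZ$,
\[
AY\oplus\compl{A}Z\in\opt(A\cX\oplus\compl{A}\cZ|B)\implies
Y\in\opt(\cX|A\cap B).
\]
This gives Property~\ref{p:bcond} and, with $\cZ=\{Z\}$, Property~\ref{p:bmix}.

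``if''. Let $U$ be optimal in a consistent tree $T$, let $N$ be a node of $U$,
and put $V=\st_N(U)$. Use the notation of Eq.~\eqref{eq:names} and
Lemma~\ref{lem:graft}. We must show that $X_V\in\opt(\cX|A\cap B)$.
Property~\ref{p:alpha} gives $X_U\in\opt(\cY|B)$, which settles the case
$A=\Omega$. Otherwise, Property~\ref{p:bmix} gives an $X\in\opt(\cX|A\cap B)$
with $AX\oplus\compl{A}Z=X_U$. Then $AX=AX_V$, and Property~\ref{p:bcond}
applies with $Y=X_V$ and $\cZ=\{Z\}$.
\end{proof}

It remains to add insensitivity. This division into a principle of optimality
and an insensitivity condition follows De~Cooman and Troffaes \cite{dct}.

\begin{theorem}[Backward induction theorem {\cite[Theorem~25]{ht2011}}]
\label{thm:back}
We have $\backopt(T)=\normopt(T)$ for all consistent $T$ if and only if
Properties~\ref{p:bcond}, \ref{p:ins}, \ref{p:alpha}, and~\ref{p:bmix} hold.
\end{theorem}

\begin{proof}
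``only if''. If $N$ is a node of $U\in\backopt(T)$, then applying the definition
along the route to $N$ gives $\st_N(U)\in\backopt(\st_N(T))$. So
Theorem~\ref{thm:weak} yields Properties~\ref{p:bcond}, \ref{p:alpha},
and~\ref{p:bmix}. For $A$, $\cX$, $\cY$ as in Property~\ref{p:ins}, let $T$ join
$\menu(\cX)$ and the individual gambles of $\cY$ at one decision node, with
$\ev(T)=A$. Then $\gamb(T)=\cX$ and $\cC(T)=\opt(\cX|A)\cup\cY=\cY$. Comparing
the gambles of $\backopt(T)$ and $\normopt(T)$ gives $\opt(\cY|A)=\opt(\cX|A)$.

``if''. We use induction on the height of $T$, the case of a leaf being trivial.
By Theorem~\ref{thm:weak} and the induction hypothesis, every optimal strategy
of $T$ is a candidate. So, with $B=\ev(T)$,
\[
\opt(\gamb(T)|B)\subseteq\cC(T)\subseteq\gamb(T),
\]
and Property~\ref{p:ins} gives $\opt(\cC(T)|B)=\opt(\gamb(T)|B)$. Hence
$\backopt(T)$ is the set of optimal candidates, which is $\normopt(T)$.
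\end{proof}

\begin{corollary}
Subtree perfectness of $\normopt$ implies $\backopt=\normopt$ on all consistent
trees.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:weak} gives Properties~\ref{p:bcond}, \ref{p:alpha},
and~\ref{p:bmix}. Lemma~\ref{lem:nec} gives Property~\ref{p:int}, of which
Property~\ref{p:ins} is a special case.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{From the Normal Form to the Extensive Form}

Let $\ext(T)$ be the part of $T$ formed by the nodes and arcs that lie in at
least one optimal strategy. It keeps all arcs at each of its chance nodes, and
at least one at each of its decision nodes, so it is an \emph{extensive form
solution} in the sense of \cite{ht2011}. Grafting shows that, under subtree
perfectness, the subject may choose freely among its arcs.

\begin{theorem}[{\cite[Theorem~32]{ht2011}}]
Let $\normopt$ be subtree perfect and let $T$ be consistent. Then
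$\nfd(\ext(T))=\normopt(T)$, and $\st_N(\ext(T))=\ext(\st_N(T))$ for every node
$N$ of $\ext(T)$.
\end{theorem}

\begin{proof}
The second equality follows by taking the union of the strategies on each side
of Eq.~\eqref{eq:perfect}. In the first, $\supseteq$ is clear. Conversely, let
$W\in\nfd(\ext(T))$, and choose an optimal $U$ sharing as many nodes with $W$ as
possible. If $U\neq W$, they take different arcs at some common decision node
$N$. The arc taken by $W$ lies in an optimal strategy $U'$. Then $V=\st_N(U')$
is optimal in $\st_N(T)$, so $U[V]$ is optimal by Eq.~\eqref{eq:key}, which
applies by Lemma~\ref{lem:nec}. Since $U$ and $W$ share no node after $N$, the
graft $U[V]$ keeps all their common nodes. It also contains the child of $N$ in
$W$, contradicting the choice of $U$.
\end{proof}

\subsection{Related Work}

The sufficiency proof in \cite{ht2011} has four stages. In the numbering of that
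paper, they are as follows.
\begin{enumerate}
\item The intersection property is converted into statements about unions of
many sets (Lemma~15).
\item The mixture property is extended to a product formula, in which the
gambles vary on all cells of a partition at once (Lemma~17, which rests on a
further lemma proved by induction on the number of cells).
\item Identities between sets of gambles are lifted to identities between sets
of strategies, separately for chance nodes and for decision nodes
(Lemmas~18--20).
\item The result is carried from the children of the root to all nodes
(Lemma~16 and a structural induction).
\end{enumerate}
None of these stages occurs in our proof. We use only one subset $\cY$, so the
first is not needed. The gambles in $\cY$ vary on only one event, which removes
the second. Eq.~\eqref{eq:key} concerns individual strategies from the outset,
which removes the third. Finally, $E_N$ summarizes the entire route to $N$,
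whatever its length and the types of its nodes, which removes the fourth. In
their place stands Lemma~\ref{lem:graft}, an observation about paths in which
the choice function plays no part. Paths also reduce the consistency of
$\gamb(T)$, another structural induction in \cite{ht2011}, to the one line of
Lemma~\ref{lem:state}.

Our proof of necessity is a condensed version of the one in \cite{ht2011}, whose
authors point out that McClennen \cite[Theorems~8.1 and~8.2]{mcclennen} uses
nearly the same trees. In \cite[Theorem~2]{ht2012}, they restate their result by
saying that subtree perfectness need only be tested on these two types of tree.
That version follows here as well, since Lemma~\ref{lem:nec} uses no other
trees.

\section{Conclusion}

Once a strategy is held fixed outside one subtree, the surrounding problem can
influence the choice in that subtree in only two ways. It offers rival
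strategies, and it pays a fixed gamble in the states where the subtree is not
reached. If the fixed strategy is optimal, the intersection property removes the
first influence, and the mixture and conditioning properties remove the second.
This is all that the sufficiency proof uses, and it explains why two small types
of tree are enough to test subtree perfectness on all finite consistent decision
trees.

\end{document}
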